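\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcc}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{\huge Throughput without Feedback in Finite-Buffer Line Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of a theorem of Vellambi, Torabkhani and
Fekri. On a line of independent, memoryless packet erasure links with
finite relay buffers, the throughput of random linear coding without
feedback tends, as the field grows, to the capacity with perfect
hop-by-hop feedback. With feedback, cumulative packet counts are updated
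by taking a minimum of three terms. A single determinant shows that ranks
in the coded network follow the same rule, apart from rare errors of size
at most two. Since the rule never amplifies an error, the theorem follows.
The argument also shows that the loss over $h$ hops and a field of size
$q$ is at most $4h/q$ packets per epoch, for all buffer sizes and erasure
probabilities.
\end{abstract}

\section{Introduction}

A relay with a small buffer must keep making room for new packets.
Acknowledgements tell it which packets it may safely discard. When there
are none, it can instead mix each arrival into what it already stores, and
transmit random mixtures of its contents. Vellambi, Torabkhani and
Fekri~\cite[Thm.~5]{VTF} showed that on an erasure line network this blind
strategy loses no throughput in the limit of large fields. The aim of this
work is a simpler proof of that theorem.

For unlimited buffers, the analogy between innovative packets and
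customers in a queue is well established~\cite{LMKE,DDHE}. The
finite-memory coding scheme is due to Lun \emph{et al.}~\cite{LPFMK}, who
analyzed it for one relay. The proof in~\cite[App.~G]{VTF} covers any
number of relays. It follows the innovative occupancy of each buffer
through five cases, and then appeals to the continuity of stationary
distributions. A related case analysis for acyclic networks appears
in~\cite{TVBF}. Haeupler, Kim and M\'edard~\cite{HKM} proved optimality of
the scheme in far more general networks by another route. They simulate it
by a time-expanded circuit, apply the random network coding
theorem~\cite{Ho}, and compare minimum cuts by rerouting flows. Their
result concerns a given finite schedule and a sufficiently large field. In
the theorem of~\cite{VTF} time tends to infinity first, so that route
would also need an exchange of limits.

Several ingredients used here are known. Serving the links in reverse
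order, and tracking the span of all packets from a node onward, both come
from~\cite{VTF}; Appendix~D there also compares cumulative counts under
common erasures, for a different purpose. Min-plus and max-plus recursions
for queues with blocking are classical~\cite{BCOQ,Krivulin}. Passing from
one good choice of coefficients to a random choice through a determinant
is the method of~\cite{KM,Ho}. Haeupler and M\'edard~\cite{HM} charge a
bounded setback to each rare coding failure in their study of gossip.

The contribution of this work is the observation that the ranks themselves
obey the min-plus recursion of the queue, up to a bounded and rarely
nonzero error. Empty, full and partly filled buffers are then handled
together, and the two networks can be compared path by path. No stationary
distribution, flow or network coding theorem is needed, and an explicit
rate of convergence results.

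Section~\ref{sec:model} fixes the model. Section~\ref{sec:cap} derives the
recursion and states one lemma and the theorem, and
Section~\ref{sec:conc} concludes. Appendices~\ref{app:lem}
and~\ref{app:thm} contain the proof. Appendix~\ref{app:rates} verifies two
facts that are implicit in the formulation of the theorem in~\cite{VTF}.

\section{Network Model and Problem Statement}\label{sec:model}

We use the model of~\cite{VTF}. The nodes are $v_0,\ldots,v_h$, with
$h\geq2$. In each epoch, link $i$ carries one packet from $v_{i-1}$ to
$v_i$ and erases it with probability $\varepsilon_i$, independently over
links and epochs. For $0<i<h$, the relay $v_i$ has $m_i\geq1$ buffer
slots, initially empty. The source $v_0$ never runs out of new packets,
and the destination $v_h$ keeps everything it receives. We write
$\mce=(\varepsilon_1,\ldots,\varepsilon_h)$ and
$\mcm=(m_1,\ldots,m_{h-1})$.

Each node transmits before it receives. An epoch is therefore a sequence
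of $h$ \emph{steps}, on links $h,h-1,\ldots,1$ in that order. A step in
which the link does not erase is called a \emph{delivery}. We compare two
schemes, in both of which only deliveries change the buffers.

\begin{itemize}
\item[1.] \emph{With feedback.} A delivery on link $i$ moves one packet
from $v_{i-1}$ to $v_i$, unless $v_{i-1}$ is empty or $v_i$ is full.
\item[2.] \emph{Without feedback.} Packets are identified with their
coefficient vectors over $\fq$, and an empty slot holds zero. In each
epoch the source sends a packet linearly independent of its earlier ones.
A relay holding $P_1,\ldots,P_m$ sends $\sum_k a_kP_k$. On receiving $P$,
it replaces each $P_k$ by $P_k+b_kP$. All coefficients $a_k,b_k$ are drawn
afresh, independently and uniformly from $\fq$.
\end{itemize}

In the first scheme, let $N_j$ be the number of packets held by
$v_j,\ldots,v_h$ together. In the second, let $M_j$ be the matrix whose
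rows are the packets held by these nodes, and let $d_j$ be its rank. Here
$1\leq j\leq h$, and an argument $T$ denotes the value after $T$ epochs.
The capacity with feedback and the rate of innovative packets without
feedback are
\begin{align}
\mcc^{PF}(\mce,\mcm)&=\lim_{T\to\infty}N_h(T)/T,\label{eq:pf}\\
\mcc^{NF}_{\fq}(\mce,\mcm)&=\lim_{T\to\infty}d_h(T)/T.\label{eq:nf}
\end{align}
Both limits are constants, attained almost surely and in mean, and no
other scheme with feedback exceeds~(\ref{eq:pf}). These are the two facts
checked in Appendix~\ref{app:rates}. The problem is to
compare~(\ref{eq:nf}) with~(\ref{eq:pf}) for large $q$.

Boldface letters are row vectors, as in $\bN=(N_1,\ldots,N_h)$ and
$\bd=(d_1,\ldots,d_h)$. Vectors are compared componentwise, $\one$ is the
all-ones vector, and $\langle Z\rangle$ is the mean of $Z$.

\section{Capacity of Line Networks}\label{sec:cap}

\subsection{Networks with Feedback}

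Let $F_i:\mathbb{R}^h\to\mathbb{R}^h$ be the map that replaces $x_i$ by
\begin{equation}
\min\{\,x_i+1,\;\;x_{i-1},\;\;x_{i+1}+m_i\,\}\label{eq:F}
\end{equation}
and keeps the other components. The second term is omitted when $i=1$, and
the third when $i=h$.

With feedback, a delivery on link $i$ raises $N_i$ by one unless the
sender is empty ($N_i=N_{i-1}$) or the receiver is full
($N_i=N_{i+1}+m_i$). It changes no other count. Hence it takes $\bN$ to
$F_i(\bN)$.

The map $F_i$ is nondecreasing and commutes with adding a constant to all
components. Thus, for every real $c$,
\begin{equation}
\mathbf{x}\leq\mathbf{y}+c\one\;\Longrightarrow\;
F_i(\mathbf{x})\leq F_i(\mathbf{y})+c\one.\label{eq:mono}
\end{equation}

\subsection{Networks without Feedback}

The same map nearly governs the ranks.

\begin{lem}\label{lem:step}
Fix any buffer contents in the coded network, and let a delivery on link
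$i$ take the rank vector $\bd$ to $\bd'$. For every choice of the
coefficients,
\begin{equation}
F_i(\bd)-2\cdot\one\;\leq\;\bd'\;\leq\;F_i(\bd).\label{eq:step}
\end{equation}
For random coefficients, $\Pr[\bd'\neq F_i(\bd)]\leq2/q$.
\end{lem}
\begin{IEEEproof}
Appendix~\ref{app:lem} gives the argument.
\end{IEEEproof}

By~(\ref{eq:mono}), the errors permitted by the lemma can at worst add up.
This yields~\cite[Thm.~5]{VTF} in quantitative form.

\begin{thm}\label{thm:main}
For every line network $(\mce,\mcm)$ of Section~\ref{sec:model} and every
finite field $\fq$,
\begin{equation}
0\leq\mcc^{PF}(\mce,\mcm)-\mcc^{NF}_{\fq}(\mce,\mcm)\leq\frac{4h}{q}.
\label{eq:main}
\end{equation}
In particular,
$\mcc^{NF}_{\mathbb{F}_{q_l}}(\mce,\mcm)\to\mcc^{PF}(\mce,\mcm)$ along
every sequence of finite fields with $q_l\to\infty$.
\end{thm}
\begin{IEEEproof}
Appendix~\ref{app:thm} gives the argument.
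\end{IEEEproof}

Two examples illustrate these statements; neither is used in the proofs.
First, ranks can fall, and the law of $\bd'$ is not determined by $\bd$.
Take $h=3$ and $\mcm=(1,2)$. Let $v_1$ hold $Q$ and let $v_2$ hold
$(P,Q)$, where $P$ and $Q$ are linearly independent. Whether the
destination holds $P$ alone or $Q$ alone, we have $\bd=(2,2,1)$. A
delivery on link~2 leaves $v_2$ with $(P+ab_1Q,\,(1+ab_2)Q)$. If the
destination holds $Q$, then $d_2$ stays at~2. If it holds $P$, then $d_2$
falls to~1 with probability $(q-1)/q^3$. The Markov description of the
coded occupancies in~\cite[App.~G]{VTF} should therefore be read as
holding up to terms of order $1/q$. The present proof does not rely on it.

Second, the order $1/q$ in~(\ref{eq:main}) cannot be improved in general.
Take $h=2$, $m_1=1$ and $\varepsilon_1=\varepsilon_2=1-p$, with $0<p<1$.
With feedback, an empty relay becomes full in one epoch with probability
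$p$, and a full one becomes empty with probability $p(1-p)$. The capacity
is thus $g(p)=p/(2-p)$. Without feedback, each delivery involves one
coefficient. It applies $F_i$ to $\bd$ if that coefficient is nonzero, and
does nothing otherwise. The coded rate is therefore $g(p-p/q)$, and since
$g'\geq1/2$, the loss is at least $p/(2q)$.

\section{Conclusions}\label{sec:conc}

This work compared packet counts under feedback with ranks under random
coding in finite-buffer erasure line networks. The counts follow the
recursion~(\ref{eq:F}) exactly, and the ranks depart from it with
probability at most $2/q$ per delivery. Adding up the departures proved
the theorem of Vellambi, Torabkhani and Fekri, with a bound on the loss
that does not depend on the buffer sizes.

\appendices

\section{Proof of Lemma~\ref{lem:step}}\label{app:lem}

Let $B$ be the matrix whose rows are the sender's packets. The delivery
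adds $\bb^{\mathsf T}\ba B$ to the receiver's rows. The end links fit this
description as follows. If $i=1$, then $B$ is the new source packet and
$\ba=(1)$ is fixed. If $i=h$, the destination first opens a zero row,
which is the only row updated, and $\bb=(1)$ is fixed. Since $h\geq2$, at
least one of $\ba,\bb$ is random. Let $r$ be the $i^{\textrm{th}}$
component of $F_i(\bd)$.

\emph{Every choice satisfies~(\ref{eq:step}).}
For $j>i$ the matrix $M_j$ is untouched, and for $j<i$ it undergoes
elementary row operations. So $d_j'=d_j$ for $j\neq i$. The matrix $M_i$
changes by a matrix of rank at most one, so $|d_i'-d_i|\leq1$. Both before
and after the delivery, the rank of $M_i$ is at most $d_{i-1}$ (if $i>1$)
and at most $d_{i+1}+m_i$ (if $i<h$). Hence $r\in\{d_i,d_i+1\}$ and
$r-2\leq d_i'\leq r$.

\emph{Some choice $(\ba^*,\bb^*)$ gives $d_i'=r$.}
If $r=d_i$, set the random coefficients to zero. Suppose that $r=d_i+1$.
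Some row of $B$ lies outside the row space of $M_i$, because $d_{i-1}>d_i$
or because that row is a new source packet. Some row of the receiver lies
in the span of the other rows of $M_i$, because $d_i<d_{i+1}+m_i$ or
because it is the destination's new zero row. Take $\ba^*,\bb^*$ to be the
unit vectors that add the former row to the latter. This raises the rank
by one.

\emph{Most choices give $d_i'=r$.}
Let $D(\ba,\bb)$ be an $r\times r$ minor of the updated $M_i$ with
$D(\ba^*,\bb^*)\neq0$, where $D=1$ if $r=0$. By the identity
\[
\det(A+\mathbf{u}^{\mathsf T}\mathbf{w})
=\det A+\mathbf{w}\,\mathrm{adj}(A)\,\mathbf{u}^{\mathsf T},
\]
$D$ is affine in $\ba$ for fixed $\bb$, and affine in $\bb$ for fixed
$\ba$. A nonzero affine function over $\fq$ vanishes at a uniform point
with probability at most $1/q$. So $D(\ba,\bb^*)=0$ with probability at
most $1/q$. Given any $\ba$ with $D(\ba,\bb^*)\neq0$, likewise
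$D(\ba,\bb)=0$ with probability at most $1/q$. (For a vector that is
fixed, the corresponding probability is zero.) Since $D(\ba,\bb)\neq0$
forces $d_i'\geq r$, we get $\Pr[d_i'\neq r]\leq2/q$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Run the two schemes with the same erasures. Let $K$ count the deliveries
so far at which $\bd'\neq F_i(\bd)$. We claim that at all times
\begin{equation}
\bd\;\leq\;\bN\;\leq\;\bd+2K\one.\label{eq:inv}
\end{equation}
Initially all terms are zero. Suppose that~(\ref{eq:inv}) holds before a
delivery on link $i$, and let primes denote values after it. Then
(\ref{eq:mono}) and~(\ref{eq:step}) give
\[
\bd'\leq F_i(\bd)\leq F_i(\bN)\leq F_i(\bd)+2K\one\leq\bd'+2K'\one.
\]
As $F_i(\bN)=\bN'$, the claim follows.

There are at most $hT$ deliveries in $T$ epochs. Each uses fresh
coefficients, so Lemma~\ref{lem:step} gives
$\langle K(T)\rangle\leq2hT/q$. Taking means in the last component
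of~(\ref{eq:inv}),
\[
0\leq\langle N_h(T)\rangle-\langle d_h(T)\rangle\leq4hT/q.
\]
Dividing by $T$ and letting $T\to\infty$ proves~(\ref{eq:main}).
\hfill$\blacksquare$

\section{The Definitions of the Two Rates}\label{app:rates}

\emph{The limits exist.}
We use the following form of Kingman's theorem~\cite{Kingman}. Let
$\omega_0,\omega_1,\ldots$ be i.i.d., and let
$R(s,t)=f_{t-s}(\omega_s,\ldots,\omega_{t-1})$ take values in $[0,t-s]$.
If
\begin{equation}
R(s,u)\geq R(s,t)+R(t,u)\quad\textrm{for all } s<t<u,\label{eq:super}
\end{equation}
then $R(0,T)/T$ converges to a constant, almost surely and in mean.

Let $\omega_l$ consist of the erasures and coefficients of epoch $l$. Let
$R(s,t)$ be the final value of $N_h$, or of $d_h$, when the network is
started empty and run through epochs $s,\ldots,t-1$. With feedback, the
run started at $s$ has $\bN\geq R(s,t)\one$ at time $t$, so
(\ref{eq:super}) follows from~(\ref{eq:mono}). Without feedback, consider
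the linear map that sends the source packets of epochs before $t$ to zero
and fixes the later ones. It turns the run started at $s$ into the run
started at $t$. On the destination's span at time $u$, this map has rank
$R(t,u)$, and its kernel contains the destination's span at time $t$. This
again gives~(\ref{eq:super}).

\emph{The rate~(\ref{eq:pf}) is the capacity.}
Consider any scheme whose packets lie in a finite alphabet $\mathcal{A}$,
and whose relays keep all their information about the message in their
buffer slots. In each step, allow one packet forward, any reply backward,
and any local update at the two ends of the link. Condition on the
erasures and on all random choices of the scheme, which are independent of
the message. Let $H_j$ be the entropy, to base $|\mathcal{A}|$, of the
joint contents of $v_j,\ldots,v_h$.

In a step on link $i$, the new contents of $v_j,\ldots,v_h$ are a function
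of the old ones, unless $j=i$ and the step is a delivery. Apart from that
case, $H_j'\leq H_j$. In that case they depend on one further packet, so
$H_i'\leq H_i+1$. Also $H_i'\leq H_{i-1}'$ if $i>1$, and
$H_i'\leq H_{i+1}'+m_i$ if $i<h$. Thus a delivery gives
$\mathbf{H}'\leq F_i(\mathbf{H})$, and~(\ref{eq:mono}) yields
$\mathbf{H}\leq\bN$ at all times. After $T$ epochs, the destination
therefore has at most $\langle N_h(T)\rangle$ packets of information about
the message. By Fano's inequality, no rate above~(\ref{eq:pf}) is
achievable.

\end{document}
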